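\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\ps}{\bm{\psi}}
\newcommand{\ro}{\bm{\rho}}

\title{On Recovering Delay and State in Aided Inertial Navigation:\\ An Elementary Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An aided inertial navigation system must often estimate the latency of its aiding sensor along with its own state.
Using the special Galilean group, Kelly showed that this is impossible when the inertial inputs are constant, and gave the number of measurements needed under generic motion.
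We give elementary proofs for the same model, which has noise-free data, one constant delay, constant biases, and known uniform gravity.
The unidentifiability theorem follows in a few lines from time invariance, with no group identities and no separate treatment of gravity.
For continuous inputs we also prove a converse: the full delayed state history on a window fails to identify the unknowns locally exactly when the input is affine in time (constant, if the biases are known) on an interval strictly containing the delayed window.
Finally, two quadratic test inputs show that, at any given parameter value and distinct measurement times, two full-state, three pose, or six position measurements give local identifiability for an open dense set of continuous inputs.
Fewer measurements fail on an open dense set of parameters.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An inertial navigation system computes orientation, velocity, and position by integrating the output of an inertial measurement unit (IMU), and relies on an aiding sensor to remove the accumulated error.
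The aiding data usually arrive late, by an amount that is not known in advance.
Before estimating this delay, one should know whether the data determine it.

The answer depends on the motion.
Li and Mourikis~\cite{LM} characterized degenerate motions for camera--IMU time offsets, and Yang et al.~\cite{Yang} studied degenerate motions in spatiotemporal calibration by linearization.
For a sensor that observes the navigation state in a fixed frame, Kelly~\cite{Kelly} proved that constant bias-corrected inputs give rise to a continuous symmetry, in the spirit of Martinelli~\cite{Martinelli}.
No collection of measurements can then separate the delay from the initial state.
This is the main result of~\cite{Kelly}, and it appears as Theorem~2 of Kelly, Kyaw, and Giamou~\cite{KKG}.
Both proofs factor the trajectory in the special Galilean group, build a gravity factor from two one-parameter subgroups, verify a composition identity for that factor, and check that the transformed initial state has zero time coordinate.
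A later paper~\cite{SWF} uses a more economical factorization for the single-measurement symmetry, still on the group.

In this report, we prove the theorem without factoring the trajectory.
Under a constant input the navigation equations are autonomous, so if $\V{x}(t)$ is a solution, then so is $\V{x}(t+\alpha)$.
The first solution delayed by $\tau$ equals the second delayed by $\tau+\alpha$.
That is the whole argument for Theorem~\ref{thm:main}, with or without gravity.
Time invariance is of course classical, and the picture of an initial state sliding along its trajectory is already in~\cite{Kelly,KKG}.
Our point is that the former proves the latter, with nothing to compute.

We obtain the remaining results by moving the delay from the output to the input, where it competes with the biases.
This way of viewing a time offset is also not ours; compare~\cite{LM,Goudar}.
It gives an exact description of the uninformative inputs, a counterpart for this model of the characterization in~\cite{LM}.
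It also gives a short proof of the measurement counts of~\cite{Kelly}: two full states, three poses, or six positions.
In~\cite{Kelly}, generic sufficiency is argued by elimination and by counting equations, and the position-only case stops at the necessary count; see also~\cite[Section~V]{SWF}.
We exhibit inputs at which the Jacobian has full rank, using only zeros of polynomials and Rolle's theorem.

Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:1d} treats one spatial dimension.
Section~\ref{sec:aided} treats the full problem, and Section~\ref{sec:conclusion} concludes.
The proof of the main theorem, in Section~\ref{sec:bad}, needs only the definitions and the model~\eqref{eq:model}.

\section{Preliminaries}
\label{sec:prelim}

Vectors and matrices are set in bold.
For $\V{c}\in\Real^3$, the matrix $\V{c}^\wedge$ is defined by $\V{c}^\wedge\V{d}=\V{c}\times\V{d}$.
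A function of time is \emph{affine} if it is a polynomial of degree at most one.

\subsection{Identifiability}

A state $\V{x}(t)$ evolves from $\V{x}(0)=\V{x}_0$ under a known continuous input $\V{u}(t)$, which carries a constant bias $\V{b}$.
The delay $\tau$ lies in $(0,\tau_u)$.
Measurements are taken in a window $J=[t_s,t_s+T]$, with $t_s\ge\tau_u$ and $T>0$, and the input is defined on $I=[0,t_s+T]$.
We write $\X=(\V{x}_0,\tau,\V{b})$ for the unknowns and $\Par$ for the manifold of all such tuples.
A measurement at time $t\in J$ is a smooth function of the \emph{delayed state}
\[
\V{z}(t)\triangleq\V{x}(t-\tau).
\]
The group-valued measurement in~\cite{Kelly,KKG} consists of $\V{z}(t)$ and the known arrival time $t$, so it carries the same information as $\V{z}(t)$.

\begin{definition}[Local identifiability]
Fix the input and a collection of measurements.
Two tuples are \emph{indistinguishable} if they give the same value to every measurement.
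A tuple is \emph{locally identifiable} if it is isolated among the tuples indistinguishable from it.
\end{definition}

For finitely many measurements, the \emph{measurement Jacobian} $\V{H}$ is the derivative of the map from $\X$ to the measured values.
This map is $C^1$ in our models.
If $\V{H}$ has full column rank at $\X$, the inverse function theorem shows that $\X$ is locally identifiable.
If the rank is constant near $\X$ and less than $\dim\Par$, the rank theorem~\cite[Theorem~9.32]{Rudin} gives a curve of indistinguishable tuples through $\X$.

\subsection{Continuous Symmetries}

A \emph{continuous symmetry} at $\X$ is a smooth family of maps $\mathcal{S}_\alpha$, defined near $\X$ for small $\alpha$, such that $\mathcal{S}_0$ is the identity and each $\mathcal{S}_\alpha(\X)$ is indistinguishable from $\X$.
If $\mathcal{S}_\alpha(\X)\neq\X$ for $\alpha\ne0$, letting $\alpha\to0$ shows that $\X$ is not locally identifiable.
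This is the symmetry principle of~\cite[Section~2.2]{Kelly}.

\section{A First Look: One Spatial Dimension}
\label{sec:1d}

Consider $\ddot r=a(t)$, with no bias and with unknowns $(r_0,v_0,\tau)$.
Let $\breve v$ and $\breve r$ be the first and second integrals of $a$ from time zero.
The delayed position is
\[
y(t)=\ell(t)+\breve r(t-\tau),\qquad \ell(t)=r_0+(t-\tau)v_0,
\]
and a full-state measurement returns $(y,\dot y)$.
For each $\tau$, the function $\ell$ ranges over all affine functions, so we may take $(\ell,\tau)$ as the unknowns.

An affine function can match one value and one slope, or two values.
With one full-state measurement or two position measurements, $\ell$ can therefore absorb any change of delay.

With two full-state or three position measurements, consider the first-order perturbation
\[
\delta y(t)=\delta\ell(t)-\delta\tau\,\breve v(t-\tau).
\]
A nonzero null vector of $\V{H}$ has $\delta\tau\neq0$, since an affine function with two zeros vanishes.
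For two full-state measurements, it forces $a(t_1-\tau)=a(t_2-\tau)$, because $\delta\ell$ has a single slope.
For three position measurements, it forces the points $(t_k,\breve v(t_k-\tau))$ to be collinear.
Outside these cases the unknowns are locally identifiable, which gives the excitation conditions of~\cite[Section~4]{Kelly}.

\section{Aided Navigation and Identifiability}
\label{sec:aided}

We now pass to three dimensions, including the biases and gravity from the start.

\subsection{The Navigation Model}

The state is $\V{x}=(\V{C},\V{v},\V{r})\in\mathrm{SO}(3)\times\Real^3\times\Real^3$.
The input $\V{u}(t)\in\Real^6$ lists the gyroscope and accelerometer readings, and $\V{b}=(\V{b}_\omega,\V{b}_a)\in\Real^6$, so $\dim\Par=16$.
With $(\om,\V{s})=\V{u}-\V{b}$ and a known constant gravity vector $\V{g}$, possibly zero,
\begin{equation}
\label{eq:model}
\dot{\V{C}}=\V{C}\om^\wedge,\qquad
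\dot{\V{v}}=\V{C}\V{s}+\V{g},\qquad
\dot{\V{r}}=\V{v}.
\end{equation}
We abbreviate this as $\dot{\V{x}}=f(\V{x},\V{u}-\V{b})$.
A \emph{full-state} measurement returns all of $\V{z}(t)$, a \emph{pose} measurement returns its orientation and position, and a \emph{position} measurement returns its position alone.

The right side of~\eqref{eq:model} is affine in the entries of the state.
Hence a state prescribed at any one time determines a unique solution on all of $I$.
The solution is $C^1$ jointly in the evaluation time, the starting time, the starting state, and $\V{b}$~\cite[Chapters~IV and~V]{Hartman}.

The delayed state obeys the same equation, driven by a delayed input:
\begin{equation}
\label{eq:delayed}
\dot{\V{z}}=f(\V{z},\V{w}),\qquad \V{w}(t)\triangleq\V{u}(t-\tau)-\V{b},\qquad t\in J.
\end{equation}
When working with~\eqref{eq:delayed}, we use $(\V{C},\V{v},\V{r})$ and $(\om,\V{s})$ for the components of $\V{z}$ and $\V{w}$.

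\begin{lemma}[Moving the delay to the input]
\label{lem:move}
For any $t_1\in J$, the map $(\V{x}_0,\tau,\V{b})\mapsto(\V{z}(t_1),\tau,\V{b})$ is a $C^1$ change of coordinates on $\Par$.
Two tuples have the same $\V{z}$ on $J$ if and only if they have the same $\V{z}(t_1)$ and the same $\V{w}$ on $J$.
\end{lemma}

\begin{proof}
The inverse map integrates~\eqref{eq:model} backward from $t_1-\tau$ to $0$.
By uniqueness in~\eqref{eq:delayed}, $\V{z}(t_1)$ and $\V{w}$ determine $\V{z}$.
Conversely, $\V{z}$ determines $\V{w}$ through $\om^\wedge=\V{C}^\T\dot{\V{C}}$ and $\V{s}=\V{C}^\T(\dot{\V{v}}-\V{g})$.
\end{proof}

\subsection{Identifiability From Finitely Many Measurements}

\begin{theorem}[Minimal measurement counts]
\label{thm:counts}
Let $n=2$, $3$, or $6$ for full-state, pose, or position measurements, respectively.
\begin{enumerate}
\item[(a)] Fix any $\X\in\Par$ and any times $t_1<\dots<t_n$ in $J$.
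For an open dense set of continuous inputs, in the supremum norm on $I$, the Jacobian at $\X$ has rank $16$ and $\X$ is locally identifiable.
\item[(b)] Fix any continuous input and fewer than $n$ measurement times.
Local identifiability fails on an open dense subset of $\Par$.
For full-state and pose measurements, it fails at every point of $\Par$.
\end{enumerate}
\end{theorem}

For position measurements, the lower bound is a generic statement, as is the count in~\cite{Kelly}.
We make no claim about the exceptional parameter values.

\begin{proof}[Proof of (b)]
The rank of $\V{H}$ is at most $9$, $12$, or $15$, respectively.
In any nonempty open set, the rank is constant near a point where it is largest.
The rank theorem therefore applies on an open dense set.

A single full-state measurement is the coordinate $\V{z}(t_1)$ of Lemma~\ref{lem:move}, and leaves $\tau$ and $\V{b}$ free.
With two poses, make any small change to $\V{b}_a$.
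The orientations are unaffected, and both positions can be restored by adding a small affine function to $\V{r}$, that is, by adjusting $(\V{r}_0,\V{v}_0)$.
\end{proof}

\subsection{Measurement Jacobians and Their Nullspaces}

We prove part (a) by the usual device of finding one input with full rank and appealing to analyticity.
The entries of $\V{H}$ need not be calculated.

\begin{proof}[Proof of Theorem~\ref{thm:counts}(a)]
\textbf{Step 1: Linearize.}
Any polynomial $\V{w}$ is realized at $\X$ by the input $\V{u}(t)=\V{w}(t+\tau)+\V{b}$.
For such an input, a perturbation of $\X$ changes $\V{w}$ to first order by $-\delta\V{b}-\delta\tau\,\dot{\V{w}}$.
Write the change in $\V{z}$ as $\delta\V{C}=\ps^\wedge\V{C}$, $\delta\V{r}=\ro$, and $\delta\V{v}=\dot\ro$.
Differentiating~\eqref{eq:delayed} gives the standard inertial error equations $\dot\ps=\V{C}\,\delta\om$ and $\ddot\ro=\ps\times\V{C}\V{s}+\V{C}\,\delta\V{s}$, which here read
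\begin{equation}
\label{eq:lin}
\dot\ps=-\V{C}\,(\delta\V{b}_\omega+\delta\tau\,\dot\om),\qquad
\ddot\ro=\ps\times\V{C}\V{s}-\V{C}\,(\delta\V{b}_a+\delta\tau\,\dot{\V{s}}).
\end{equation}
Multiplying $\V{C}$, $\ps$, and $\ro$ on the left by a fixed rotation, we may assume $\V{C}(t_1)=\V{I}$.

Suppose the perturbation lies in the nullspace of $\V{H}$.
Then $\ro(t_k)=\V{0}$ for every $k$.
If orientation is measured then also $\ps(t_k)=\V{0}$, and if velocity is measured then also $\dot\ro(t_k)=\V{0}$.
By Lemma~\ref{lem:move}, $\V{H}$ has rank $16$ if these conditions force $\ps$, $\ro$, $\delta\tau$, and $\delta\V{b}$ to vanish.

\medskip\noindent
\textbf{Step 2: Six positions or two full states.}
Take $\om=\V{0}$ and $\V{s}=(1,t,t^2)^\T$.
Then $\V{C}=\V{I}$, $\ps$ is affine, and $\ro$ is a polynomial of degree at most five.
Six positions thus force $\ro\equiv\V{0}$.
Two full states force $\ps\equiv\V{0}$; then $\ro$ has degree at most three and two double zeros, so again $\ro\equiv\V{0}$.
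In both cases,~\eqref{eq:lin} becomes the polynomial identity
\[
\delta\V{b}_a=\ps\times\V{s}-\delta\tau\,\dot{\V{s}}=
\begin{bmatrix}
t^2\psi_2-t\psi_3\\
\psi_3-t^2\psi_1-\delta\tau\\
t\psi_1-\psi_2-2t\,\delta\tau
\end{bmatrix},
\]
in which the left side is constant and each $\psi_i$ is affine.
The second row shows that $\psi_1=0$ and that $\psi_3$ is constant.
The first row then gives $\psi_2=\psi_3=0$, and the third gives $\delta\tau=0$.
Hence $\delta\V{b}_a=\V{0}$ and $\delta\V{b}_\omega=-\dot\ps=\V{0}$.

\medskip\noindent
\textbf{Step 3: Three poses.}
Take $\V{s}=\V{0}$ and $\om=\epsilon t^2\V{e}$, where $\V{e}$ is a unit vector and $0<\epsilon\int_J t^2\,dt<\pi/2$.
On $J$, the matrix $\V{C}$ is a rotation about $\V{e}$ through less than a right angle, so $\V{c}^\T\V{C}\V{c}>0$ for all $\V{c}\neq\V{0}$.
By~\eqref{eq:lin}, $\V{e}^\T\ps$ equals $-\epsilon\,\delta\tau\,t^2$ plus an affine function.
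It has three zeros, so $\delta\tau=0$.
Consequently,
\[
\frac{d}{dt}\bigl(\delta\V{b}_\omega^\T\ps\bigr)=-\delta\V{b}_\omega^\T\V{C}\,\delta\V{b}_\omega,
\qquad
\frac{d^2}{dt^2}\bigl(\delta\V{b}_a^\T\ro\bigr)=-\delta\V{b}_a^\T\V{C}\,\delta\V{b}_a .
\]
By Rolle's theorem each left side vanishes somewhere in $J$, so $\delta\V{b}_\omega=\delta\V{b}_a=\V{0}$.
Now $\ps$ is constant and $\ro$ is affine, and both vanish because they have three zeros.

\medskip\noindent
\textbf{Step 4: Pass to generic inputs.}
Let $D(\V{u})=\det(\V{H}^\T\V{H})$, computed in a fixed chart for $(\V{x}_0,\tau,\V{b})$, with rotations recorded by their matrix entries.
The delay column of $\V{H}$ consists of entries of $-f(\V{x},\V{u}-\V{b})$ at the times $t_k-\tau$.
The other columns consist of derivatives of $\V{x}$ with respect to $(\V{x}_0,\V{b})$ at those times.
Together, $\V{x}$ and these derivatives solve an inhomogeneous linear system whose coefficients are affine in $\V{u}$.
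Thus $D$ is continuous in $\V{u}$.
It is also analytic along any line $\V{u}+\mu(\V{u}^\star-\V{u})$, since the Picard iterates of that system are polynomials in $\mu$ and converge uniformly for bounded complex $\mu$.

Let $\V{u}$ be arbitrary and let $\V{u}^\star$ be the input from Step 2 or 3.
Then $D\neq0$ at $\mu=1$, so its zeros on the line are isolated, and $D\ne0$ for all small $\mu\neq0$.
The set $\{D\neq0\}$ is therefore open and dense.
\end{proof}

\subsection{Uninformative Trajectories}
\label{sec:bad}

Following~\cite{Kelly}, we call a trajectory \emph{uninformative} if $\X$ is not locally identifiable even when all of $\V{z}$ is observed throughout $J$.
No number or type of measurements in $J$ can then identify it.

One piece of Galilean notation is needed to state the main theorem in full.
Let $(\breve{\V{C}},\breve{\V{v}},\breve{\V{r}})$ solve~\eqref{eq:model} with $\V{g}=\V{0}$, starting from $(\V{I},\V{0},\V{0})$.
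The state-transition matrix and its generator in the Galilean Lie algebra are
\[
\bm{\Phi}(t)=\begin{bmatrix}\breve{\V{C}}&\breve{\V{v}}&\breve{\V{r}}\\ \V{0}&1&t\\ \V{0}&0&1\end{bmatrix},
\qquad
\bm{\Xi}=\begin{bmatrix}\om^\wedge&\V{s}&\V{0}\\ \V{0}&0&1\\ \V{0}&0&0\end{bmatrix}.
\]
The defining equations read $\dot{\bm{\Phi}}=\bm{\Phi}\bm{\Xi}$ and $\bm{\Phi}(0)=\V{I}$.
Hence $\bm{\Phi}(t)=\exp(t\bm{\Xi}_0)$ for a fixed $\bm{\Xi}_0$ exactly when the input is constant.

\begin{theorem}[Constant inputs are uninformative~\cite{Kelly,KKG}]
\label{thm:main}
Let $\V{g}$ and $\X\in\Par$ be arbitrary.
Suppose that $\V{u}-\V{b}$ is constant or, equivalently, that $\bm{\Phi}$ has a constant generator.
Continue $\V{x}$ to all $t\in\Real$ with this input.
Then
\begin{equation}
\label{eq:sym}
\mathcal{S}_\alpha(\V{x}_0,\tau,\V{b})=\bigl(\V{x}(\alpha),\,\tau+\alpha,\,\V{b}\bigr),
\qquad \tau+\alpha\in(0,\tau_u),
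\end{equation}
is a continuous symmetry that leaves $\V{z}$ unchanged.
The trajectory is uninformative, even if the biases are known, and $(\dot{\V{x}}(0),1,\V{0})$ lies in the nullspace of every measurement Jacobian.
\end{theorem}

\begin{proof}
Equation~\eqref{eq:model} is autonomous, so its solution starting from $\V{x}(\alpha)$ is $t\mapsto\V{x}(t+\alpha)$.
Delaying this solution by $\tau+\alpha$ gives
\[
\V{x}\bigl(t-(\tau+\alpha)+\alpha\bigr)=\V{x}(t-\tau)=\V{z}(t).
\]
The family $\mathcal{S}_\alpha$ is smooth, being the flow of a smooth vector field, and it changes the delay whenever $\alpha\neq0$.
Letting $\alpha\to0$ rules out local identifiability.
Differentiating the unchanged measurements at $\alpha=0$ gives the null vector.
\end{proof}

Lemma~\ref{lem:move} shows how far the hypothesis can be weakened.
The next result includes the remark in~\cite[Section~4.4]{Kelly} that the input need only be constant on an interval around the delayed measurement times.

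\begin{theorem}[All uninformative inputs]
\label{thm:all}
For a continuous input $\V{u}$, the trajectory is uninformative if and only if $\V{u}$ is affine on an interval that strictly contains $J-\tau$.
If the biases are known, the same holds with ``constant'' in place of ``affine.''
\end{theorem}

\begin{proof}
Suppose $\V{u}$ is affine with slope $\V{c}$ on such an interval.
For all small $\alpha$ of at least one sign, the interval also contains $J-\tau-\alpha$, and then $(\tau+\alpha,\V{b}-\alpha\V{c})$ gives the same $\V{w}$ as $(\tau,\V{b})$.
Holding $\V{z}(t_1)$ fixed, we obtain from Lemma~\ref{lem:move} other tuples with the same $\V{z}$, arbitrarily close to $\X$.
When $\V{c}=\V{0}$, they have the same biases.

Conversely, suppose that tuples $\X_j\neq\X$ converge to $\X$ and have the same $\V{z}$.
Put $\alpha_j=\tau_j-\tau$.
By Lemma~\ref{lem:move},
\begin{equation}
\label{eq:shift}
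\V{u}(t-\alpha_j)-\V{u}(t)=\V{b}_j-\V{b},\qquad t\in J-\tau.
\end{equation}
Here $\alpha_j\neq0$, since otherwise $\V{b}_j=\V{b}$ and so $\X_j=\X$.
Let $\V{U}$ be an antiderivative of $\V{u}$.
By~\eqref{eq:shift}, the quotients $\bigl(\V{U}(t)-\V{U}(t-\alpha_j)\bigr)/\alpha_j$ are affine on $J-\tau$, and hence so is their pointwise limit $\V{u}$.
By~\eqref{eq:shift} again, $\V{u}$ is affine on $J-\tau-\alpha_j$.
Once $|\alpha_j|<T$, these two intervals overlap in more than a point, so $\V{u}$ is affine on their union.
If $\V{b}_j=\V{b}$ for all $j$, the quotients are constant, and so $\V{u}$ is constant on the union.
\end{proof}

Both proofs apply without change to the bias-free model of Section~\ref{sec:1d}.
There, the uninformative inputs are the accelerations that are constant on an interval strictly containing $J-\tau$.

\subsection{The Role of Gravity}

The proof of Theorem~\ref{thm:main} uses only that $\V{g}$ does not vary with time.
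Its symmetry is the one found in~\cite{Kelly,KKG}, where the new initial condition is written $\V{T}(-\alpha)\V{G}(\alpha)\V{X}_0\bm{\Phi}(\alpha)$.
In that expression, $\V{G}(\alpha)\V{X}_0\bm{\Phi}(\alpha)$ is the factored matrix form of $\V{x}(\alpha)$, and $\V{T}(-\alpha)$ resets its time entry to zero.
Leaving $\V{x}(\alpha)$ unfactored removes the need for a composition identity for $\V{G}$, and keeping time out of the state removes the need for the reset.

Gravity also leaves the excitation requirements unchanged, as stated in~\cite[Section~6.5]{Kelly}.
In the coordinates of Lemma~\ref{lem:move}, the delayed position is
\[
\V{r}(t)=\V{r}(t_1)+(t-t_1)\V{v}(t_1)+\tfrac12(t-t_1)^2\V{g}
+\int_{t_1}^{t}(t-\sigma)\,\V{C}(\sigma)\V{s}(\sigma)\,d\sigma,
\]
where $\V{C}$ and $\V{s}$ do not depend on $\V{g}$, $\V{r}(t_1)$, or $\V{v}(t_1)$.
Shifting any of these three vectors by a fixed amount adds a parameter-independent term to each measured position and velocity.
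For the three measurement types, therefore, neither local identifiability nor the rank of $\V{H}$ depends on $\V{g}$.

\section{Conclusion}
\label{sec:conclusion}

Constant inputs hide a measurement delay because they make the navigation equations autonomous.
This observation proves the main theorem of~\cite{Kelly,KKG}, including gravity and the null direction of the Jacobian.
Placing the delay on the input shows that the full state history fails to identify the unknowns locally exactly when arbitrarily small time shifts of the input can be mistaken for changes of bias.
The same change of variables reduces generic sufficiency of two full states, three poses, or six positions to a check on two quadratic inputs.

\end{document}
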